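# A SUPERLINEAR LOWER BOUND FOR EVERY PIVOT RULE IN LINEAR AND LINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

*The simplex technique passes from a basic feasible solution to an adjacent and better one until the optimum is reached. It is shown that no choice of entering variables can guarantee a number of iterations proportional to the number of variables. For all large $D$ and all $n\ge D^D$ we construct a bounded, nondegenerate program with $n$ variables and $n-D$ equations in which every improving sequence from a certain initial basis to the optimum has length at least a constant times $nD/\log D$. A suitable $D$ gives the bound $n\log n/(\log\log n)^2$, up to a constant factor. The objective may be linear, so the monotone diameter of polytopes is not bounded by a linear function of the number of facets.*

---

THE subject of this paper is the least number of iterations in which a simplex algorithm can solve the problem

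$$\begin{aligned}&\text{maximize}&&(c'X+\alpha)/(d'X+\beta),\\&\text{subject to}&&AX=b,\quad X\ge0.\end{aligned}\tag{1}$$

Here $A$ is an $m\times n$ matrix, and we suppose that

(i) the feasible set is nonempty and bounded,

(ii) the denominator is positive on it,

(iii) every $m$ columns of $A$ are linearly independent,

and (iv) no basic feasible solution is degenerate.

Linear programming is the case $d=0$. The feasible set is a polytope of dimension $D=n-m$ with at most $n$ facets.

Under these hypotheses SWARUP [1] showed that (1) can be solved by exchanging one column at a time; see also MARTOS [2]. Any column that improves the objective may enter. His proof of termination uses only the finiteness of the number of bases. It leaves open how few iterations suffice when the entering columns are chosen in the best possible way. For linear objectives this is the problem of the *monotone diameter*. Practice suggests that a constant multiple of $n$ should be enough.

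Exponential examples are known for many particular rules, beginning with KLEE AND MINTY [3], and for classes of rules [4]. BLACK AND XUE [5] have recently given such a bound for all coherent paths. Much less is known about arbitrary improving paths. TODD [6] showed that they may need about $\frac54(n-D)$ steps. The counterexamples to the Hirsch conjecture of KLEE AND WALKUP [7], SANTOS [8], and MATSCHKE, SANTOS, AND WEIBEL [9] also exceed $n-D$ by only a constant factor. The lattice polytopes of BLACK [10] have monotone diameter exponential in the dimension, but their number of facets is not controlled. To our knowledge, no lower bound growing faster than $n$ has been obtained. The known upper bounds are quasi-polynomial [11, 12]. An almost quadratic lower bound was found by EISENBRAND, HÄHNLE, RAZBOROV, AND ROTHVOSS [13], but only for abstract families of sets, which need not come from polyhedra.

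Our purpose is to prove the following theorem.

**THEOREM 1.** *There are constants $c_0>0$ and $D_0$ with the following property. For all integers $D\ge D_0$ and $n\ge D^D$ there is a problem* (1) *with $m=n-D$, satisfying* (i)–(iv), *and a basic feasible solution from which every sequence of improving pivots leading to the optimum has length at least*

$$c_0\,nD/\ln D .$$

*The data may be taken rational, and the denominator may be taken constant or nonconstant.*

The choice $D=\lfloor\ln n/\ln\ln n\rfloor$ gives:

**COROLLARY.** *For all large $n$ there is a simple polytope with at most $n$ facets whose monotone diameter is at least a positive constant times $n\ln n/(\ln\ln n)^2$.*

The theorem covers rules with memory, with randomization, and with unlimited computation. It concerns improving paths only. It does not settle whether the undirected diameter is linear, or whether either diameter is polynomial.

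In the construction, the main term of the objective is a variable $s$ that we call time. There are $q$ convex polygonal chains, each with about $M$ sides, and they account for nearly all the constraints when $M$ is large. The other constraints, whose number does not depend on $M$, force every improving path to traverse the equivalent of about $q^2/\ln q$ whole chains.

The combinatorial schedule comes from reference 13. The use of constraints whose right-hand sides vary with another variable goes back to reference 3. The work to be done here is to realize the schedule in a convex polyhedron and to make each of its steps cost many pivots.

WE START with the schedule. Let $q$ be a large multiple of 4, and put $\kappa=q/4$. The next lemma and its proof are adapted from the construction by disjoint coverings in reference 13.

**LEMMA 1.** *There are nonempty families $\mathcal F_1,\dots,\mathcal F_{2r}$ of subsets of $\{1,\dots,q\}$, where $q^2/(100\ln q)\le r\le q^2$, such that:*

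(a) *the members of $\mathcal F_t$ have $\kappa$ elements for odd $t$ and $\kappa-1$ elements for even $t$;*

(b) *if $B\in\mathcal F_t$ and $B''\in\mathcal F_\tau$ with $\tau>t+1$, then some $B'\in\mathcal F_{t+1}$ contains $B\cap B''$.*

*Proof.* Split the ground set into halves $U$ and $V$. A set has type $(i,j)$ if it has $i$ elements in $U$ and $j$ in $V$. Fix $i$ with $1\le i\le\kappa-1$, and put $j=\kappa-i$. Call the sets of types $(i-1,j)$ and $(i,j-1)$ *short*. Each short set has between $q/4$ and $q/2$ supersets of type $(i,j)$.

Color the sets of type $(i,j)$ independently and uniformly with $k=\lfloor q/(16\ln q)\rfloor$ colors. The event that a given short set has no superset of a given color has probability at most $e^{-q/(4k)}\le q^{-4}$. It shares random choices with at most $(q/2)\kappa k\le q^3/8$ other such events. The local lemma [14] states that events of probability at most $p$, each mutually independent of all but at most $\Delta$ of the others, can all be avoided if $4p\Delta\le1$. Hence there is a coloring in which every short set has a superset of every color.

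Form a block of $2k$ families by listing the color classes, each followed by the family of all short sets. Concatenate the blocks for $i=1,\dots,\kappa-1$. Then $r=(\kappa-1)k$ lies in the stated range, and (a) holds.

For (b), suppose that $\mathcal F_{t+1}$ is in block $i$. Then $|B\cap U|\le i$ and $|B''\cap V|\le\kappa-i$. No set of $\kappa$ elements belongs to two of the families, so $|B\cap B''|<\kappa$. Thus $B\cap B''$ lies in a short set of block $i$, and hence in a member of every family of that block. ∎

## CONSTRUCTION

Let $\chi(B)\in\{0,1\}^q$ be the vector whose **zero** coordinates are those in $B$. Define

$$Q_t=\operatorname{conv}\Big(\{\chi(B):B\in\mathcal F_t\}\cup\{2t\,\chi(B):B\in\mathcal F_\tau,\ \tau>t\}\Big)+\mathbb R^q_+ .$$

Every vertex of $Q_t$ is one of the listed points. We call it *near* if it is of the first kind and *far* if it is of the second.

Put $\omega_i=1+2^{-i}$ for $i=1,\dots,q$. A near vertex $y$ has $\omega\cdot y<q-\kappa+2$, and a far vertex has $\omega\cdot y\ge2(q-\kappa)$. Therefore

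$$\omega\cdot y<q\ \text{ at near vertices},\qquad \omega\cdot y>q\ \text{ at far vertices}.\tag{2}$$

**LEMMA 2.** *Let $1\le t<2r$.*

(a) $2t\,Q_{t+1}\subseteq Q_t$.

(b) *Suppose that a linear function $\mu$ has unique minimizers $y$ on $Q_t$ and $y'$ on $Q_{t+1}$. If $y$ is near, so is $y'$.*

(c) *The Minkowski sum $Q_t+Q_{t+1}$ has at most $2^{q+4}(q+4)!$ facets.*

*Proof.* (a) Each generating point of $Q_{t+1}$, multiplied by $2t$, dominates a generating point of $Q_t$.

(b) Uniqueness implies that all components of $\mu$ are positive. Write $y=\chi(B)$ with $B\in\mathcal F_t$, and take any $B''\in\mathcal F_\tau$ with $\tau>t+1$. Since $2t\chi(B'')\in Q_t$, we have $\mu\cdot\chi(B)\le2t\,\mu\cdot\chi(B'')$. The set $B'$ of Lemma 1(b) satisfies $\chi(B')\le\chi(B)+\chi(B'')$. Consequently

$$\mu\cdot\chi(B')\le(2t+1)\,\mu\cdot\chi(B'')<2(t+1)\,\mu\cdot\chi(B'').$$

So no far vertex of $Q_{t+1}$ is a minimizer.

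(c) We use the familiar volume argument for 0–1 polytopes. A full-dimensional cone in $\mathbb R^k$ generated by 0–1 vectors can be triangulated using these generators. The generators of each simplicial cone, together with the origin, span a simplex of volume at least $1/k!$ in the unit cube. There are therefore at most $k!$ simplicial cones, and the original cone has at most $2^kk!$ faces.

The generating points of $Q_t$ and $Q_{t+1}$ form at most four groups. Give each nonempty group a new coordinate. Consider the cone generated by the unit vectors $e_1,\dots,e_q$ of $\mathbb R^q$ and by the vectors $\chi(B)$, each extended by a 1 in the coordinate of its group. Apply the map

$$(x,z_1,z_2,z_3,z_4)\mapsto\big(x,\ z_1+z_2/(2t),\ z_3+z_4/(2t+2)\big),$$

omitting the coordinates of empty groups. The section of the image on which the last two coordinates equal 1 is $Q_t+Q_{t+1}$. Neither a linear map nor a section increases the number of faces. ∎

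Let $N$ consist of $e_1,\dots,e_q$ and one inner normal for each facet of each $Q_t+Q_{t+1}$. These vectors are nonnegative. Put $h_t(a)=\min\{a\cdot x:x\in Q_t\}\ge0$. The normal fan of a sum is the common refinement of the normal fans of its terms. Hence, for $\lambda,\lambda'\ge0$ not both zero,

$$\lambda Q_t+\lambda'Q_{t+1}=\{x:\ a\cdot x\ge\lambda h_t(a)+\lambda'h_{t+1}(a)\ \text{ for all }a\in N\}.\tag{3}$$

*Division of time.* Put $K=q2^q$. Let $J_1,\dots,J_{2r}$ be consecutive closed intervals of length $3qK$, separated by gaps of length 1. The first begins at $0$, and the last ends at an integer $T$. We call them *stages*. Every function of $s$ defined below is specified at the integers and interpolated linearly.

Let $\rho(s)=(16r)^s$ at the integers. For integers $s\in J_t$ put $H(s,a)=\rho(s)h_t(a)$. By Lemma 2(a),

$$H(s+1,a)\ge4H(s,a)\ge0\qquad(s=0,\dots,T-1).\tag{4}$$

For real $s\in[0,T]$ define

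$$Z(s)=\{x:\ a\cdot x\ge H(s,a)\ \text{ for all }a\in N\}.$$

By (3), $Z(s)=\rho(s)Q_t$ throughout $J_t$. On every interval between consecutive integers, $Z(s)$ is the Minkowski interpolation of its two end values.

Divide each odd stage into $K$ *cycles* of length $3q$. Divide each cycle into $q$ parts of length 3. The middle unit interval of the $i$th part is a *turning interval for $i$*. Put $e(s)=e_i$ at both ends of each turning interval for $i$, and $e(s)=0$ at all other integers.

Define functions $p_i:[0,T]\to[0,M]$, where $M$ is a positive integer, as follows. Initially $p_i=0$. During an odd stage, $p_i$ increases linearly by $M/K$ on each turning interval for $i$ and is otherwise constant. During an even stage it decreases linearly from $M$ to $0$. It is constant in the gaps.

For small $\eta>0$ put, at the integers,

$$G(s,a)=\max\{0,\ H(s,a)-\eta\,a\cdot e(s)\},\qquad \varphi(s)=3M^2(s^2-T^2)-1 .$$

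We always take $\eta$ so small that $G\ge H/2$. Then (4) gives $G(s+1,a)\ge2G(s,a)\ge0$, so $G(\cdot,a)$ is convex. The second differences of $\varphi$ equal $6M^2$, while those of $p_i$ have absolute value at most $2M$. Hence both functions $\varphi\pm3Mp_i$ are convex.

*The polyhedron.* Let $P$ be the set of $(s,x,u,v)\in\mathbb R\times\mathbb R^q\times\mathbb R^q\times\mathbb R^q$ satisfying $0\le s\le T$ and

$$a\cdot x\ge G(s,a)\qquad(a\in N),\tag{5}$$

$$v_i\ge x_i/\varepsilon+\varphi(s)\pm3M\big(u_i-p_i(s)\big)\qquad(i=1,\dots,q;\ \text{both signs}),\tag{6}$$

$$v_i\ge2ku_i-\gamma_{ik}\qquad(i=1,\dots,q;\ k=0,\dots,M).\tag{7}$$

Here $\varepsilon>0$ is small and $|\gamma_{ik}-k^2|<1/4$. By convexity, each condition (5) or (6) is equivalent to $T$ linear inequalities. Thus $P$ is a polyhedron of dimension $3q+1$. Since

$$|N|\le q+2r\,2^{q+4}(q+4)!,\qquad T\le8q^42^q,$$

the number of inequalities is, for large $q$, at most

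$$qM+\tfrac12q^{2q}.\tag{8}$$

A recession direction of $P$ has $s=0$, $x\ge0$, and $v_i\ge x_i/\varepsilon+3M|u_i|$. If it is nonzero, it therefore has $\sum v_i>0$. In particular $P$ contains no line.

For fixed $i$ the inequalities (7) describe a convex *chain* in the $(u_i,v_i)$-plane. Its sides $k$ and $k+1$ meet at a value of $u_i$ between $k+\frac14$ and $k+\frac34$. Each side consequently covers a part of $0\le u_i\le M$ of length less than $3/2$. The inequalities (6) describe a movable wedge whose sides are steeper than those of the chain. We say that $i$ is *in contact* at a point of $P$ if one of its chain inequalities is tight.

Finally, choose the $\gamma_{ik}$ in general position in the following sense. No minimal linear dependence among the constraint normals that involves an inequality (7) is also satisfied by the constant terms. This excludes only finitely many hyperplanes in the space of the $\gamma_{ik}$. It ensures that the normal of a tight chain inequality is never in the span of the other tight normals. It follows that

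$$\text{at most one new chain inequality becomes tight at the end of an edge.}\tag{9}$$

Indeed, the normals that are tight along the edge, together with one new tight normal, already span the whole space.

## ASCENDING PATHS

Fix a vertex $z_0$ of $P$ that minimizes $\omega\cdot x$ on the face $s=0$. Its $x$-part is a near vertex of $Q_1$, by (2).

An *ascending path* is a path of bounded edges of $P$, without repeated vertices, from $z_0$ to a vertex with $s=T$, in which every edge is of one of two kinds:

- a *rising* edge, along which $s$ increases;
- a *level* edge, along which $s$ is constant and $\omega\cdot x$ does not increase.

We shall bound the length of all ascending paths and choose the objective function afterwards.

Call a point of $P$ a *corner* if it is a vertex of the section of $P$ with the same value of $s$. All vertices of $P$ and all points of rising edges are corners.

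**LEMMA 3.** *Put $C_1=3M^2T^2+M^2+2$. At every point of an ascending path the following hold.*

(a) *If $i$ is not in contact, then $u_i=p_i(s)$ and $x_i>0$.*

(b) *If $i$ is in contact, then $0\le x_i\le C_1\varepsilon$.*

(c) *If the point is a corner, then $\mathbb R^q$ is spanned by the vectors $a$ for which* (5) *is tight, together with the vectors $e_i$ for which $i$ is in contact.*

*Proof.* (a) Suppose that at most one sign in (6) is tight for $i$. Then one of the two directions $(u_i,v_i)=(\pm1,3M)$, with all other components zero, preserves every tight inequality. It is also a recession direction of $P$. The smallest face containing the point is therefore unbounded, which is impossible on our path. So both signs are tight. This gives $u_i=p_i(s)$ and

$$x_i/\varepsilon+\varphi(s)=v_i\ge-\gamma_{i0}>-\tfrac14 .$$

Since $\varphi\le-1$, we obtain $x_i>0$.

(b) If side $k$ is tight, then

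$$v_i\le2kp_i-k^2+\tfrac14+2M|u_i-p_i|\le M^2+\tfrac14+2M|u_i-p_i|.$$

Comparison with (6) gives the upper bound. The lower bound follows from (5).

(c) Otherwise take $w\ne0$ orthogonal to all these vectors. Change $x$ by $\lambda w$ and $v$ by $\lambda w/\varepsilon$, leaving $s$ and $u$ fixed. Every tight inequality is preserved. The point thus remains feasible for small $\lambda$ of either sign, and is not a corner. ∎

We next show that an ascending path stays close to the near vertices.

**LEMMA 4.** *Fix $q$, $M$, and $\zeta>0$. If $\eta$ and $\varepsilon$ are sufficiently small, then every corner on an ascending path with $s\in J_t$ satisfies*

$$\|x-\rho(s)\chi(B)\|_\infty<\zeta\quad\text{for some }B\in\mathcal F_t.\tag{10}$$

*Proof.* We first examine the polyhedra $Z(s)$. For an integer $j$ and $0<\lambda<1$, the vertices of $Z(j+\lambda)$ are the points $(1-\lambda)y+\lambda y'$, where $y$ and $y'$ uniquely minimize a common linear function on $Z(j)$ and $Z(j+1)$. Call the segment from $(j,y)$ to $(j+1,y')$ a *track*. There are finitely many tracks, and their union is

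$$\mathcal V=\{(s,x):x\text{ is a vertex of }Z(s)\}.$$

The function $g(s,x)=\omega\cdot x-q\rho(s)$ is affine on each track. By (2), it is negative at an end that comes from a near vertex and positive at an end that comes from a far vertex. Within a stage, both ends of a track come from the same vertex. In a gap, Lemma 2(b) excludes tracks from a near vertex to a far one. Hence:

$$\text{if }g\le0\text{ at a point of a track, then }g\le0\text{ at its later points.}\tag{11}$$

Suppose that the lemma fails for a sequence $(\eta,\varepsilon)\to(0,0)$. For each term choose an ascending path and a corner on it that violates (10).

By Lemma 3(b) and (c), at any corner on these paths there are $q$ independent vectors of $N$ for which the slack in (5) is at most $C_1\varepsilon$. Also $G\to H$ uniformly. Since $N$ is finite, the $(s,x)$-parts of such corners are bounded, and all their limit points belong to $\mathcal V$.

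The number of inequalities of $P$ is fixed, so the paths have a bounded number of edges. Pass to a subsequence in which they have the same number of edges and the same pattern of rising and level edges, and in which the $(s,x)$-parts of their vertices converge. We obtain a limiting polygonal path that starts with $g<0$.

Along the limit of a level edge, $g$ does not increase. The limit of a rising edge lies in $\mathcal V$. If $s$ is constant on it, it is a single point, because $Z(s)$ has finitely many vertices. Otherwise it follows tracks forward in time. By (11), $g\le0$ on the entire limiting path.

A further subsequence of the offending corners lies in a single stage $J_t$, and their $(s,x)$-parts converge to a point of $\mathcal V$ on this path. By (2), that point is $(s,\rho(s)\chi(B))$ for some $B\in\mathcal F_t$. This contradicts the failure of (10). ∎

We now fix the small parameters. Choose $\zeta\le2^{-q}/(4q)$ so small that, for all $t$, all $B\in\mathcal F_t$, and all $a\in N$,

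$$|a\cdot\chi(B)-h_t(a)|\le2\zeta\|a\|_1\quad\text{implies}\quad a\cdot\chi(B)=h_t(a).\tag{12}$$

Let $C_2$ bound the $\infty$-norms of the inverses of all nonsingular $q\times q$ matrices with rows in $N$. Choose $\eta<\zeta$ and $\varepsilon$ small enough for Lemma 4, and such that

$$C_1\varepsilon<\tfrac12,\qquad C_2C_1\varepsilon<\eta .\tag{13}$$

The set $B$ in (10) is then unique. We call it the *label* of the corner.

**LEMMA 5.** *The following hold for the corners of an ascending path that lie in a stage.*

(a) *The label changes at most $2^q$ times during the stage, and it changes only across level edges.*

(b) *Every index in contact belongs to the label.*

(c) *If $s$ lies in a turning interval for $i$ and the label contains $i$, then $i$ is in contact.*

*Proof.* (a) The label is constant along rising edges, by continuity. The members of $\mathcal F_t$ have equal size, so their values $\omega\cdot\chi(B)$ differ by at least $2^{-q}$. We have $\rho\ge1$ and $\|\omega\|_1<2q$. By (10) and the choice of $\zeta$, a level edge that changes the label must therefore decrease $\omega\cdot\chi(B)$. No label can recur in the stage.

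(b) If $j\notin B$, then $x_j>1-\zeta>C_1\varepsilon$. Apply Lemma 3(b).

(c) Suppose that $i\in B$ is not in contact, so that $x_i>0$. Put

$$y=\rho(s)\chi(B)-\eta e_i .$$

On the turning interval, $G(s,a)=\rho(s)h_t(a)-\eta a_i$ if $h_t(a)>0$, and $G(s,a)=0$ if $h_t(a)=0$.

Consider any $a$ for which (5) is tight. By (10),

$$\rho(s)\,|a\cdot\chi(B)-h_t(a)|\le(\zeta+\eta)\|a\|_1,$$

so (12) gives $a\cdot\chi(B)=h_t(a)$. If $h_t(a)>0$, it follows that $a\cdot x=a\cdot y$. If $h_t(a)=0$, then $a\cdot x=0$. Since $a\ge0$, $x\ge0$, and $x_i>0$, this forces $a_i=0$, and again $a\cdot x=a\cdot y$.

Consider next any $j$ in contact. Then $j\in B$ and $j\ne i$, so $y_j=0$ and $|x_j-y_j|\le C_1\varepsilon$.

Lemma 3(c) and (13) now give $\|x-y\|_\infty\le C_2C_1\varepsilon<\eta$. As $y_i=-\eta$, this implies $x_i<0$, a contradiction. ∎

## NUMBER OF ITERATIONS

**LEMMA 6.** *Every ascending path has at least $rM/4$ edges.*

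*Proof.* Time is nondecreasing along the path. All but finitely many values of $s$ determine a unique point of the path, and that point is a corner. We may therefore define

$$I=\sum_{i=1}^q\int_{\{s:\ i\text{ is in contact}\}}p_i'(s)\,ds .$$

We estimate $I$ in two ways.

During an odd stage all the $p_i$ are nondecreasing. By Lemma 5(a), at least $K-2^q$ cycles have a constant label in their interior. In such a cycle each of the $\kappa$ members of the label contributes $M/K$, by Lemma 5(c). The stage contributes at least

$$\kappa M(1-2^q/K)=(\kappa-\tfrac14)M .$$

During an even stage all the $p_i$ decrease at the same rate. By Lemma 5(b), at most $\kappa-1$ indices are in contact at any time. The stage contributes at least $-(\kappa-1)M$. The gaps contribute nothing. Hence

$$I\ge\tfrac34rM.\tag{14}$$

For the second estimate, fix $i$. The part of the path on which $i$ is in contact is a union of finitely many maximal closed subpaths. If $p_i$ has the values $p$ and $\bar p$ at the beginning and end of one of them, that subpath contributes $\bar p-p$ to $I$. Subpaths that contain an end of the whole path contribute at most $2qM$ in total, over all $i$.

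Take any other such subpath with $\bar p>p$. By Lemma 3(a) and continuity, $u_i=p$ at its beginning and $u_i=\bar p$ at its end. In between, $(u_i,v_i)$ stays on the chain. It must therefore meet at least $\frac23(\bar p-p)$ different sides. None of these sides was tight just before the subpath began, so each becomes newly tight at one of its vertices.

By (9), each edge accounts for at most one such occurrence, over all the chains together. The number of edges is thus at least

$$\tfrac23(I-2qM)\ge\big(\tfrac12r-\tfrac43q\big)M\ge\tfrac14rM,$$

since $r\ge6q$ for large $q$. ∎

*Proof of Theorem 1.* Choose a linear function $f_0$ that is nonconstant on every edge of $P$, and put

$$f=s-\delta\,\omega\cdot x-\delta^2\sum_iv_i+\delta^3f_0 .$$

Since $P$ has finitely many vertices, edges, and extreme recession directions, the following hold for small $\delta>0$:

- $f$ is nonconstant on every edge.
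- A bounded edge traversed so as to increase $f$ is rising or level in the sense defined above.
- $f$ decreases along every nonzero recession direction.
- The maximum of $f$ is attained at a vertex with $s=T$.

Add the inequality $f\ge f(z_0)-1$. The result is a bounded polytope $P_1$. A path from $z_0$ on which $f$ never decreases does not meet the new facet. If it reaches the optimum, it is an ascending path of $P$, and so has at least $rM/4$ edges.

Given $D$ and $n\ge D^D$, let $q$ be the largest multiple of 4 with $3q+1\le D$, and let $M=\lfloor n/(2q)\rfloor$. Multiply $P_1$ by at most eleven unit intervals to obtain a polytope $P_2$ of dimension $D$. Subtract the new coordinates from $f$ and start them at zero. The lower bound is unaffected. By (8), fewer than $n$ inequalities have been used when $D$ is large, and we add redundant ones to make the number exactly $n$. Since $M\ge n/(3q)$ and $q\ge D/4$,

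$$\frac{rM}{4}\ge\frac{nq}{1200\ln q}\ge\frac{nD}{4800\ln D}.\tag{15}$$

It remains to remove degeneracy, which we do by the usual perturbation. Relax the $n$ inequalities by sufficiently small amounts in general position. In the resulting polytope $P_3$, every vertex lies on exactly $D$ constraint hyperplanes. The same $D$ constraints determine a vertex of $P_2$. This map on vertices is onto, and it sends adjacent vertices to equal or adjacent vertices. It also preserves weak inequalities between values of $f$, and sends optimal vertices to optimal vertices. Start at a preimage of the initial vertex. Then every path to the optimum of $P_3$ on which $f$ never decreases has at least the length in (15).

Now make any sufficiently small change in the coefficients of the constraints and of $f$. If desired, also divide the objective by a nonconstant affine function sufficiently close to 1. The graph of $P_3$ is unchanged, and so are all strict inequalities between the objective values of its vertices. An improving path for the new problem is thus nondecreasing for the old one, and the bound persists. We may in particular choose rational data for which every $D$ constraint normals are independent.

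Use the $n$ slacks as variables. This gives a problem (1) with $m=n-D$ that satisfies (i), (ii), and (iv). Condition (iii) holds because a dependence among $m$ columns of $A$ would give a nonzero direction orthogonal to the $D$ remaining normals. The improving pivots are exactly the improving edges, so (15) proves the theorem. ∎

## NUMERICAL EXAMPLE

The full construction is too large to tabulate, but the action of one chain is easily shown. Take $M=2$ and $\gamma_k=k^2$, and write $w=x_i/\varepsilon+\varphi(s)$. Omitting the index $i$, conditions (6) and (7) become

$$v\ge w+6|u-p|,\qquad v\ge0,\qquad v\ge2u-1,\qquad v\ge4u-4 .$$

Table I follows one vertex of this plane region. The wedge is lowered at $p=0$, moved to $p=2$, and raised again.

**TABLE I**

| $p$ | $w$ | $(u,v)$ | Tight sides of the wedge | Tight sides of the chain |
|---|---|---|---|---|
| 0 | 1 | $(0,1)$ | both | none |
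| 0 | 0 | $(0,0)$ | both | 0 |
| 0 | −3 | $(1/2,0)$ | right | 0, 1 |
| 0 | −20 | $(1/2,0)$ | none | 0, 1 |
| 2 | −20 | $(1/2,0)$ | none | 0, 1 |
| 2 | −9 | $(1/2,0)$ | left | 0, 1 |
| 2 | −1 | $(3/2,2)$ | left | 1, 2 |
| 2 | 4 | $(2,4)$ | both | 2 |
| 2 | 5 | $(2,5)$ | both | none |

Other choices of pivots change the moments at which the sides are met. But if contact begins at $p=0$ and ends at $p=2$, all three sides must be met. A path can postpone this cost by remaining in contact. In the full construction it cannot postpone the cost for every chain, because nearly $\kappa$ chains on average are in contact while their wedges advance, and at most $\kappa-1$ are in contact while the wedges return.
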